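\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\nm}{\mathrm{name}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\method}{\textsc{Neur2BiLO}}

\title{A $\widetilde\Theta(\sqrt m)$ Approximation Threshold for Knapsack Interdiction\\
with a Fixed Number $m$ of Follower Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

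\begin{document}
\maketitle

\begin{abstract}
In knapsack interdiction, a \textit{leader} deletes items within one budget and a \textit{follower} packs the remaining items subject to $m$ capacity constraints. Learning-based methods replace the follower by a neural network and pass the result to a mixed-integer programming (MIP) solver. We determine, up to logarithmic factors, how much the solver call is worth. For fixed $m$, the best polynomial-time approximation ratio known was $m+\varepsilon$, and the known lower bound did not grow with $m$. We give an algorithm with ratio $\sqrt{2m}+12m^{1/3}$ that respects the budget and runs in polynomial time for every fixed $m$. We also prove that, for every sufficiently large fixed $m$, approximation within a factor $\Omega(\sqrt m/\log^2 m)$ is NP-hard. The hard instances have unit profits, unit deletion costs, and weights encoded in binary. In contrast, classical ideas give a ReLU network, of polynomial size for fixed $m$ and $\varepsilon$, with which one MIP solve achieves ratio $1+\varepsilon$. Polynomial-size surrogates that are sums of per-variable predictions remain subject to the lower bound, however they are trained, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
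\end{abstract}

\section{Introduction}
\label{sec:introduction}

\paragraph{A motivating application.}
An enforcement agency can afford to seize some of $n$ lots of goods. A smuggler then takes the most valuable load that can be formed from the remaining lots. The load is limited in $m$ ways, for example by mass, volume, and handling time. Lot $i$ has profit $p_i$, costs $c_i$ to seize, and uses an amount $a_{ij}$ of resource $j$. With budget $k$ and capacities $b_j$, the agency faces the \textit{knapsack interdiction problem with $m$ constraints} ($m$-KIP):
\begin{equation}
\label{eq:kip}
\opt=\min_{\substack{\vect x\in\{0,1\}^n\\ \vect c^\top\vect x\le k}}\ \max_{\vect y\in\{0,1\}^n}
\Big\{\vect p^\top\vect y:\ \vect x+\vect y\le\vect 1,\ \ \sum_{i=1}^n a_{ij}y_i\le b_j\ \text{ for } j\in[m]\Big\}.
\end{equation}
The case $m=1$ is a standard benchmark in bilevel optimization. It is $\Sigma_2^p$-hard~\cite{caprara}, but it has a fast exact solver~\cite{wf} and a polynomial-time approximation scheme (PTAS)~\cite{cwz}.

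\paragraph{Scope of this work.}
Dumouchelle, Julien, Kurtz, and Khalil~\cite{neur2bilo} cite that solver's restriction to one constraint as a motivation for \method{}. Their method trains a network to predict the value of a leader's decision and optimizes over the network with a MIP solver. We ask what this scheme can guarantee on $m$-KIP that a specialized polynomial-time algorithm cannot. Three gaps stand in the way of an answer:
\begin{enumerate}[leftmargin=0.7cm]
\itemsep0em
\item To our knowledge, the best polynomial-time ratio for fixed $m$ is $m+\varepsilon$, due to Chen, Wu, and Zhang~\cite{cwz}.
\item Their lower bound is $4/3$ for all $m\ge2$. It leaves open even a ratio that is independent of $m$.
\item The guarantees in~\cite{neur2bilo} assume a uniformly accurate predictor. They do not say which architectures can supply one.
\end{enumerate}
We show that for fixed $m$, unless $\mathrm P=\mathrm{NP}$, the best polynomial-time ratio lies between
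\[
\Omega\big(\sqrt m/\log^2m\big)\qquad\text{and}\qquad(1+o(1))\sqrt{2m}.
\]
The results rest on the following observations:
\begin{enumerate}[leftmargin=0.7cm]
\itemsep0em
\item \textbf{Light items are almost linear:} If no item uses more than a third of any capacity, the follower's linear relaxation loses only a factor $O(m^{1/3})$.
\item \textbf{Heavy items can be rounded by resource:} A load contains at most two items that are heavy in a given resource. The leader can therefore spare items that are heavy in $O(\sqrt m)$ chosen resources, however many there are. This recovers the budget that threshold rounding would overspend.
\item \textbf{Few constraints encode large graphs:} The cliques of a suitable graph built over a fixed template are exactly the solutions of a knapsack system. The number of constraints depends only on the template.
\item \textbf{Sparse copying preserves completeness:} A test that copies few symbols from the larger side of a 2-to-1 game can make $D$ queries while losing only a factor $O(D)$ in completeness. Our lower bound therefore needs no unique games assumption.
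\end{enumerate}
Section~\ref{sec:methods} gives the algorithm and the two main theorems. Section~\ref{sec:surrogates} applies them to learned surrogates. All proofs are in the appendices.

\section{Background}
\label{sec:background}
We identify a decision $\vect x$ with its set of \textit{surviving} items $S=\{i:x_i=0\}$, and write $c(S)$ and $p(S)$ for sums over $S$. The budget constraint becomes $c(S)\ge K:=c([n])-k$. A \textit{packing} is a set of items that respects all capacities. The follower's value function is
\[
\Phi(\vect x)=\Phi(S)=\max\{p(P):P\subseteq S\text{ is a packing}\}.
\]
It is monotone and satisfies $\Phi(S\cup S')\le\Phi(S)+\Phi(S')$. An algorithm has ratio $r$ if it returns $S$ with $c(S)\ge K$ and $\Phi(S)\le r\cdot\opt$. As in~\cite{cwz,weninger}, it need not return the follower's optimal response.

\paragraph{Assumptions.}
\begin{enumerate}[leftmargin=0.7cm]
\itemsep0em
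\item All data are nonnegative integers encoded in binary, and capacities are positive. The input length is $L$.
\item Every single item is a packing. Other items are useless to the follower and can be removed from the instance.
\end{enumerate}
Outside the hardness proof, we divide each constraint by its capacity. Thus $b_j=1$ and $\vect a_i=(a_{i1},\dots,a_{im})\in[0,1]^m$.

\paragraph{The relaxed value function.}
For a capacity vector $\vect b\ge\vect 0$, let
\[
\LP(S,\vect b)=\max\Big\{\sum_{i\in S}p_iy_i:\ \sum_{i\in S}y_i\vect a_i\le\vect b,\ \vect y\in[0,1]^S\Big\},
\qquad \LP(S)=\LP(S,\vect 1).
\]
Let $\Lambda$ consist of the points $\lambda\in\R^m_+$ that are the unique solution of some $m$ of the $n+m$ equations $\lambda^\top\vect a_i=p_i$ and $\lambda_j=0$. Then $\vect 0\in\Lambda$ and $|\Lambda|\le(n+1)^m$. By duality (Observation~\ref{obs:dual}),
\begin{equation}
\label{eq:dual}
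\LP(S,\vect b)=\min_{\lambda\in\Lambda}\Big\{\lambda^\top\vect b+\sum_{i\in S}(p_i-\lambda^\top\vect a_i)^+\Big\}.
\end{equation}

\paragraph{Single-level surrogates.}
The \textit{upper-level approximation} of~\cite{neur2bilo} takes a ReLU network $\NN\approx\Phi$ and solves
\begin{equation}
\label{eq:surrogate}
\min\{\NN(\vect x):\ \vect x\in\{0,1\}^n,\ \vect c^\top\vect x\le k\}.
\end{equation}
This can be written as a MIP whose size is polynomial in that of the network~\cite{fj}.

\section{Methodology}
\label{sec:methods}

\subsection{The algorithm}
\label{sec:algorithm}
Fix an integer guess $\nu\ge0$ for $\opt$ and delete every item with $p_i>\nu$. A remaining item is \textit{heavy} if $a_{ij}>1/3$ for some $j$, and \textit{light} otherwise. We choose the survivors of each kind separately.

\paragraph{Light items.}
Let $\gamma=7m^{1/3}$. For every $\lambda\in\Lambda$ with $\lambda^\top\vect 1\le\gamma\nu$, compute an optimal vertex of the following continuous knapsack problem over the light items:
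\begin{equation}
\label{eq:light}
\max\Big\{\vect c^\top\vect z:\ \lambda^\top\vect 1+\sum_i(p_i-\lambda^\top\vect a_i)^+z_i\le\gamma\nu,\ \ \vect 0\le\vect z\le\vect 1\Big\}.
\end{equation}
Among the supports of these vertices, let $S_{\rm light}$ be one of largest cost.

\paragraph{Heavy items.}
Give each heavy item $i$ one \textit{color} $j\in[m]$ with $a_{ij}>1/3$. A packing has at most two items of each color. The following linear program over the heavy items thus has at most $(n+1)^{2m}$ packing constraints:
\begin{equation}
\label{eq:heavy}
\max\Big\{\vect c^\top\vect z:\ \sum_{i\in P}p_iz_i\le\nu\ \text{ for every packing $P$ of heavy items},\ \ \vect 0\le\vect z\le\vect 1\Big\}.
\end{equation}
Let $\vect z$ be optimal, and set
\[
r=\big\lceil\sqrt{m/2}\,\big\rceil,\qquad \theta_0=\frac1{1+m^{1/4}},\qquad \theta_1=(1-\theta_0)\frac rm .
\]
Split the heavy items into $A=\{i:z_i\ge\theta_0\}$, $B=\{i:z_i\ge\theta_1\}\setminus A$, and the rest $C$. Let $C'$ be the union of the $r$ color classes of $C$ of largest cost. Let $S_{\rm heavy}$ be whichever of $A\cup B$ and $A\cup C'$ has the larger cost.

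\paragraph{Budget feasibility.}
The guess $\nu$ is \textit{accepted} if $S_\nu=S_{\rm light}\cup S_{\rm heavy}$ satisfies $c(S_\nu)\ge K$. We will see that every $\nu\ge\opt$ is accepted. Treat $-1$ as rejected. Bisection between $-1$ and $p([n])$ finds an accepted $\nu$ for which $\nu-1$ is rejected, and the algorithm returns $S_\nu$.

\subsection{Approximation guarantees}

\begin{theorem}
\label{thm:algorithm}
For every $m\ge1$, the algorithm runs in time $(n+1)^{O(m)}\,\mathrm{poly}(L)$ and returns a budget-feasible decision $\vect x$ for $m$-KIP with
\[
\Phi(\vect x)\le\big(\sqrt{2m}+12m^{1/3}\big)\,\opt .
\]
\end{theorem}

\begin{theorem}
\label{thm:hardness}
There are absolute constants $c_0>0$ and $m_0$ such that, for every fixed $m\ge m_0$, it is NP-hard to distinguish instances of $m$-KIP with
\[
\opt=1\qquad\text{from those with}\qquad\opt>c_0\frac{\sqrt m}{\log^2m}.
\]
This holds with $\vect p=\vect c=\vect 1$ and weights encoded in binary. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for $m$-KIP has ratio $c_0\sqrt m/\log^2m$.
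\end{theorem}

Appendices~\ref{app:algorithm} and~\ref{app:hardness} contain the proofs. The reduction has three steps. First, we construct conjunctions over variables with $q$ values. Either one assignment satisfies an $\Omega(1/(q\log q))$ fraction of them, or far fewer can be satisfied even when each variable may take $q/4$ values at once. Second, we pair the conjunctions with the points of a sparse template and obtain a graph. In the first case this graph has a large independent set. In the second, every set of that size contains a clique with more than $q/4$ vertices. Third, we describe the cliques of the graph by $O(q^2\log^4q)$ knapsack constraints.

\paragraph{Limitations.}
The two bounds differ by a factor $O(\log^2m)$. We have not optimized constants, and the ratio $m+\varepsilon$ of~\cite{cwz} remains better for small $m$. That result also allows any fixed number of leader budgets, whereas Theorem~\ref{thm:algorithm} treats one. The weights in Theorem~\ref{thm:hardness} have polynomially many bits but exponential magnitude, so the theorem does not cover weights given in unary.

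\section{Results for Learned Surrogates}
\label{sec:surrogates}
The two statements in this section are proved in Appendix~\ref{app:surrogates}.

\paragraph{Q1: Does an accurate network of polynomial size exist?}
It does for fixed $m$ and fixed accuracy. The construction writes the PTAS of Frieze and Clarke~\cite{fc} as a function of the leader's decision.

\begin{proposition}
\label{prop:network}
Given an instance of $m$-KIP and $\varepsilon\in(0,1]$, one can construct in time $(n+1)^{O(m/\varepsilon)}\,\mathrm{poly}(L)$ a ReLU network with $\Phi(\vect x)\le\NN(\vect x)\le(1+\varepsilon)\Phi(\vect x)$ for all $\vect x\in\{0,1\}^n$. Every optimal solution of~\eqref{eq:surrogate} then has ratio at most $1+\varepsilon$.
\end{proposition}

The network is built from the instance. We do not claim that regression finds it.

\paragraph{Q2: How much is the MIP solve worth?}
For fixed $m$, polynomial time and one MIP solve give ratio $1+\varepsilon$. Without that solve, the best ratio is $\widetilde\Theta(\sqrt m)$ unless $\mathrm P=\mathrm{NP}$. The value of any given decision can be approximated in polynomial time to any fixed accuracy, so the gap comes from the search over decisions.

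\paragraph{Q3: Can training compensate for a simple architecture?}
Call a surrogate \textit{separable} if $\NN(\vect x)=\sum_i\varphi_i(x_i)$, where the numbers $\varphi_i(0)$ and $\varphi_i(1)$ may depend on the whole instance. The set-based model of~\cite{neur2bilo} is separable when it aggregates by summation and the features of variable $i$ involve no other decision variable.

\begin{corollary}
\label{cor:separable}
Fix $m\ge m_0$. Suppose a family of polynomial-size Boolean circuits maps each instance of $m$-KIP with $\vect p=\vect c=\vect 1$ to a separable surrogate with rational coefficients. If all optimal solutions of~\eqref{eq:surrogate} always have ratio at most $c_0\sqrt m/\log^2m$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{corollary}

The circuits may be chosen with unlimited training data and time, so the corollary covers trained models of polynomial size and precision. It concerns worst-case instances. It does not cover features that couple the decisions, such as the greedy follower features in~\cite{neur2bilo}, or the lower-level approximation of that paper.

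\section{Related Work}

\paragraph{Learning for bilevel optimization.}
Learned value functions are embedded in single-level programs in~\cite{neur2bilo,zhou,graph4bilo}. Hertrich and Skutella~\cite{hs} construct ReLU networks that approximate the optimum of a knapsack problem with one constraint.

\paragraph{Approximation of interdiction problems.}
The closest work is~\cite{cwz}. Weninger~\cite{weninger} gives a fast $(2+\varepsilon)$-approximation for $m=1$. Relaxations that scale the profits, as~\eqref{eq:heavy} does, appear in~\cite{burch,dg,cz,cwz}. Rounding at a threshold $\theta$ loses a factor $1/\theta$ in value and may exceed the budget. Our rounding by colors removes that excess. The $O(m^{1/3})$ integrality gap for light items is an instance of standard randomized rounding~\cite{rt,srinivasan}, for which we include a short proof.

\paragraph{Hardness of approximation.}
We start from the 2-to-1 games theorem with imperfect completeness~\cite{dkkms,kms}. The analysis of our test follows the influence-decoding method of~\cite{kkmo,moo}. Manurangsi, Nakkiran, and Trevisan~\cite{mnt} combine invariance with hypercontractivity in a related test over large alphabets. Bhangale and Khot~\cite{bk} use the 2-to-2 theorem to remove the unique games assumption from other results. Our graph is a sparsified variant of the consistency graph of~\cite{fglss}. Describing cliques by few linear inequalities goes back to Chv\'atal and Hammer~\cite{ch}, and our use of random orders follows bounds on order dimension and threshold dimension~\cite{fk,fmm}.

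\section{Conclusion}
For knapsack interdiction with one budget and a fixed number $m$ of follower constraints, the best polynomial-time ratio is $\sqrt m$ up to logarithmic factors, unless $\mathrm P=\mathrm{NP}$. Optimizing over an accurate value-function network with a MIP solver reduces the ratio to $1+\varepsilon$. It remains open to remove the logarithmic gap and to find the exact threshold for $m=2$. We also do not know the thresholds for unary weights or for several leader budgets.

\appendix

\section{Proofs for the Algorithm}
\label{app:algorithm}

\begin{observation}
\label{obs:dual}
Equation~\eqref{eq:dual} holds for all $S\subseteq[n]$ and $\vect b\ge\vect 0$.
\end{observation}
\begin{proof}
Linear programming duality gives~\eqref{eq:dual} with $\R_+^m$ in place of $\Lambda$. The hyperplanes $\lambda^\top\vect a_i=p_i$ divide $\R^m_+$ into pointed polyhedra whose vertices lie in $\Lambda$. On each of them the dual objective is affine and nonnegative, so it attains its minimum at a vertex.
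\end{proof}

\begin{lemma}
\label{lem:gap}
If all items of $S$ are light, then $\LP(S)\le\gamma\,\Phi(S)$.
\end{lemma}
\begin{proof}
Let $\vect y$ attain $\LP(S)$ and put $\theta=(18m)^{-1/3}$. Form $R\subseteq S$ by including each $i$ independently with probability $\theta y_i$.

Fix a resource $j$. Let $X=\sum_{i\in R}a_{ij}$, and let $Z$ be the sum of $a_{ij}a_{i'j}a_{i''j}$ over ordered triples of distinct items of $R$. Then $\E Z\le(\sum_i\theta y_ia_{ij})^3\le\theta^3$. All weights are at most $1/3$, so $X>1$ implies
\[
Z\ge X(X-\tfrac13)(X-\tfrac23)>\tfrac29 .
\]
Markov's inequality gives $\Pr[X>1]\le\frac92\theta^3=\frac1{4m}$. Hence $R$ is a packing with probability at least $3/4$.

Let $Y$ be the total profit of those $i\in R$ for which $R\setminus\{i\}$ is a packing. The event that $R\setminus\{i\}$ is a packing has probability at least $3/4$ and is independent of whether $i\in R$. Thus $\E Y\ge\frac34\theta\,\LP(S)$. If some $i$ contributes to $Y$, then $Y\le p(R\setminus\{i\})+p_i\le2\Phi(S)$. Otherwise $Y=0$. Therefore
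\[
\LP(S)\le\tfrac83(18m)^{1/3}\Phi(S)\le7m^{1/3}\Phi(S).\qedhere
\]
\end{proof}

In the next two lemmas, $\nu$ is fixed and all items have profit at most $\nu$.

\begin{lemma}
\label{lem:light}
We have $\Phi(S_{\rm light})\le(\gamma+1)\nu$. Moreover, $c(S_{\rm light})\ge c(S)$ for every set $S$ of light items with $\Phi(S)\le\nu$.
\end{lemma}
\begin{proof}
A vertex of~\eqref{eq:light} has at most one fractional coordinate. Rounding it up adds at most $\nu$ to the left side of the knapsack constraint. By~\eqref{eq:dual}, the support has relaxed value at most $(\gamma+1)\nu$, which proves the first claim.

For the second, Lemma~\ref{lem:gap} gives $\LP(S)\le\gamma\nu$. Take $\lambda\in\Lambda$ attaining~\eqref{eq:dual} for $S$. The indicator vector of $S$ is feasible in~\eqref{eq:light} for this $\lambda$. The support of an optimal vertex therefore has cost at least $c(S)$.
\end{proof}

\begin{lemma}
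\label{lem:heavy}
We have $\Phi(S_{\rm heavy})\le(\sqrt{2m}+2m^{1/4}+2)\nu$. Moreover, $c(S_{\rm heavy})\ge c(S)$ for every set $S$ of heavy items with $\Phi(S)\le\nu$.
\end{lemma}
\begin{proof}
By~\eqref{eq:heavy}, $\Phi(\{i:z_i\ge\theta\})\le\nu/\theta$ for every $\theta>0$. A packing in $C'$ has at most $2r$ items. Hence
\[
\Phi(A\cup B)\le\max\{1/\theta_0,1/\theta_1\}\,\nu,\qquad \Phi(A\cup C')\le(1/\theta_0+2r)\,\nu .
\]
The first claim follows from
\[
1/\theta_1=(1+m^{-1/4})\frac mr\le\sqrt{2m}+\sqrt2\,m^{1/4},\qquad 1/\theta_0+2r\le\sqrt{2m}+m^{1/4}+3 .
\]
Since $r\le m$, the choice of $C'$ gives $c(C')\ge\frac rm c(C)$. Thus
\begin{align*}
c(S_{\rm heavy})&\ge\theta_0\,c(A\cup B)+(1-\theta_0)\,c(A\cup C')\\
&\ge c(A)+\theta_0\,c(B)+\theta_1\,c(C)\ \ge\ \vect c^\top\vect z .
\end{align*}
The last step uses $z_i\le1$ on $A$, $z_i<\theta_0$ on $B$, and $z_i<\theta_1$ on $C$. Finally, the indicator vector of $S$ is feasible in~\eqref{eq:heavy}, so $\vect c^\top\vect z\ge c(S)$.
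\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Let $S^\star$ be an optimal surviving set and let $\nu\ge\opt$. Each item of $S^\star$ is a packing and so has profit at most $\nu$. Apply Lemmas~\ref{lem:light} and~\ref{lem:heavy} to the light and heavy parts of $S^\star$. They give $c(S_\nu)\ge c(S^\star)\ge K$, so $\nu$ is accepted.

The final guess therefore satisfies $\nu-1<\opt$, and hence $\nu\le\opt$ by integrality. The returned set is budget-feasible, and subadditivity gives
\[
\Phi(S_\nu)\le\big(\sqrt{2m}+7m^{1/3}+2m^{1/4}+3\big)\nu\le\big(\sqrt{2m}+12m^{1/3}\big)\opt .
\]
There are $O(L)$ guesses. Each requires at most $(n+1)^m$ continuous knapsack problems and one linear program with $(n+1)^{O(m)}$ constraints.
\end{proof}

\section{Proofs for the Lower Bound}
\label{app:hardness}
Throughout this appendix, $q$ is a fixed positive multiple of $4$. Let $D$ be the smallest positive even integer with
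\begin{equation}
\label{eq:parameters}
2^{D/4}\ge100Dq,\qquad\text{and let}\qquad \zeta=\frac1{8Dq}.
\end{equation}
Then $D=O(\log q)$. In running times, all quantities that depend only on $q$ are constants.

\subsection{Results used from the literature}

A \textit{2-to-1 game} consists of a bipartite multigraph $(U,V,E)$ and a map $\pi_e:[2R]\to[R]$ for every edge $e$. Each element of $[R]$ has exactly two preimages under $\pi_e$. A labeling assigns labels in $[2R]$ to $U$ and labels in $[R]$ to $V$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$.

\begin{fact}[2-to-1 games theorem~\cite{dkkms,kms}]
\label{fact:games}
For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish 2-to-1 games in which some labeling satisfies at least a $1-\delta$ fraction of the edges from those in which every labeling satisfies at most a $\delta$ fraction.
\end{fact}

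Let $\Omega$ be a finite probability space with full support. Fix a real orthonormal basis $X_0=1,X_1,\dots,X_{|\Omega|-1}$ of the functions on $\Omega$. Every $h:\Omega^N\to\R$ has a unique expansion
\[
h(\omega)=\sum_{\vect s}h_{\vect s}\prod_{i=1}^NX_{s_i}(\omega_i).
\]
Write $|\vect s|$ for the number of nonzero entries of $\vect s$. The \textit{degree} of $h$ is the largest $|\vect s|$ with $h_{\vect s}\ne0$. The \textit{influence} of coordinate $i$ is
\[
\Inf_i(h)=\|h-\E_{\omega_i}h\|_2^2=\sum_{\vect s:\,s_i\ne0}h_{\vect s}^2 .
\]
Let $h^{\mathcal G}$ be the random variable obtained by replacing the $X_s(\omega_i)$ with $s\ne0$ by independent standard Gaussians.

\begin{fact}[Invariance principle~\cite{moo}]
\label{fact:invariance}
Fix $\Omega$, a degree bound $d$, a $C^3$ function $\Psi:\R\to\R$ with bounded third derivative, and $\varepsilon>0$. There is $\tau>0$, independent of $N$, such that $|\E\Psi(h)-\E\Psi(h^{\mathcal G})|\le\varepsilon$ whenever $h$ has degree at most $d$, variance at most $1$, and all influences at most $\tau$.
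\end{fact}

\begin{fact}[Gaussian hypercontractivity~\cite{nelson}]
\label{fact:nelson}
For every $h$, we have $\|h^{\mathcal G}\|_D^2\le\sum_{\vect s}(D-1)^{|\vect s|}h_{\vect s}^2$.
\end{fact}

Let $T$ be the operator that acts in every coordinate by $g\mapsto\E g+\sqrt D\,(g-\E g)$. Then $\|Th\|_2^2=\sum_{\vect s}D^{|\vect s|}h_{\vect s}^2$.

\begin{lemma}
\label{lem:moment}
For every $\Omega$ and $\varepsilon>0$ there is $\tau>0$, independent of $N$, with the following property. If $h:\Omega^N\to[0,1]$ has $\|Th\|_2\le1/2$ and all influences at most $\tau$, then $\E h^D\le2^{-D}+\varepsilon$.
\end{lemma}
\begin{proof}
Let $\Psi(x)$ be $x^D$ times a smooth, compactly supported cutoff that takes values in $[0,1]$ and equals $1$ on $[0,1]$. Then $\Psi$ is Lipschitz and $\Psi(h)=h^D$. Since $D$ is even, $\Psi(x)\le x^D$ on $\R$.

Let $g$ be the part of $h$ of degree at most $d$. Then $\|h-g\|_2^2\le D^{-d}$. Choose $d$, depending only on $\Psi$, $D$, and $\varepsilon$, so that $|\E\Psi(h)-\E\Psi(g)|\le\varepsilon/2$. Truncation increases neither the variance nor the influences. For small enough $\tau$, Facts~\ref{fact:invariance} and~\ref{fact:nelson} give
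\[
\E\Psi(g)\le\E\big[(g^{\mathcal G})^D\big]+\varepsilon/2\le\|Th\|_2^D+\varepsilon/2\le2^{-D}+\varepsilon/2 .\qedhere
\]
\end{proof}

\subsection{A gap problem for conjunctions}

A \textit{term} over a variable set $W$ is a tuple
\[
t=\big((w_1(t),s_1(t)),\dots,(w_D(t),s_D(t))\big)\in(W\times\Z_q)^D .
\]
Its entries are called \textit{literals}. An assignment $W\to\Z_q$ satisfies $t$ if it maps $w_\ell(t)$ to $s_\ell(t)$ for all $\ell\in[D]$. A \textit{fractional list} is a function $f:W\times\Z_q\to[0,1]$ with $\sum_sf(w,s)\le q/4$ for every $w$.

\begin{lemma}
\label{lem:terms}
Given a multiset $\mathcal T$ of terms, it is NP-hard to distinguish the following cases.
\begin{itemize}[leftmargin=0.7cm]
\itemsep0em
\item[--] \textup{Yes:} some assignment satisfies at least a $\zeta$ fraction of $\mathcal T$.
\item[--] \textup{No:} all fractional lists $f_1,\dots,f_D$ satisfy $\E_{t\in\mathcal T}\prod_{\ell=1}^Df_\ell(w_\ell(t),s_\ell(t))\le2^{1-D}$.
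\end{itemize}
\end{lemma}
\begin{proof}
Put $\rho=1/(4D)$ and $\varepsilon=2^{-D}/4$. Let $\Omega=\Z_q\cup\{*\}$, where $*$ has probability $1-\rho$ and each other element has probability $\rho/q$. Take $\tau$ from Lemma~\ref{lem:moment}. We reduce from Fact~\ref{fact:games} with $\delta=\min\{\varepsilon\tau,1/(10D)\}$.

\medskip\noindent\textit{Construction.}
A variable is a pair consisting of a vertex $v\in V$ and a coset of the diagonal subgroup $\{(s,\dots,s):s\in\Z_q\}$ of $\Z_q^R$. We identify $(v,\xi)\in V\times\Z_q^R$ with the literal whose variable is given by $v$ and the coset of $\xi$, and whose value is $\xi_1$. This is a bijection onto $W\times\Z_q$. Draw a random term as follows.
\begin{enumerate}[leftmargin=0.7cm]
\itemsep0em
\item Draw $u\in U$ with probability proportional to its degree. Independently draw $\omega\in\Omega^{2R}$.
\item Independently $D$ times, draw a uniform edge $e=(u,v)$ at $u$ and output a literal $(v,\xi)$. To define $\xi_j$, let $\pi_e^{-1}(j)=\{i,i'\}$. If exactly one of $\omega_i,\omega_{i'}$ differs from $*$, copy that symbol to $\xi_j$. Otherwise draw $\xi_j$ uniformly and independently.
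\end{enumerate}
This distribution has support of polynomial size $M_0$, and its probabilities can be computed in polynomial time. For a term of probability $x$, put $\lceil xM_0/\varepsilon\rceil$ copies into $\mathcal T$. Then $|\mathcal T|\le(1+\varepsilon)M_0/\varepsilon$, so that term has frequency at least $x/(1+\varepsilon)$. The uniform distribution on $\mathcal T$ is therefore within total variation distance $\varepsilon$ of the distribution above.

\medskip\noindent\textit{Completeness.}
Take a labeling $\kappa$ that satisfies at least a $1-\delta$ fraction of the edges. Declare $(v,\xi)$ true if $\xi_{\kappa(v)}=0$. Each coset contains exactly one such $\xi$, so this defines an assignment.

Each of the $D$ sampled edges is uniform on $E$, so all are satisfied with probability at least $1-D\delta\ge9/10$. Condition on $u$ and on such edges. Each edge pairs $\kappa(u)$ with one other label that has the same image. The term is satisfied if $\omega_{\kappa(u)}=0$ and $\omega$ equals $*$ at all these other labels, of which there are at most $D$. This has probability at least $(\rho/q)(1-D\rho)=3/(16Dq)$. By~\eqref{eq:parameters}, the satisfied fraction of $\mathcal T$ is at least $27/(160Dq)-\varepsilon\ge\zeta$.

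\medskip\noindent\textit{Soundness.}
Suppose every labeling satisfies at most a $\delta$ fraction of the edges. Fix a fractional list $f$ and write $f_v(\xi)=f(v,\xi)$. For uniform $\xi$ we have $\E f_v^2\le\E f_v\le1/4$. For $e=(u,v)$, define
\[
h_e(\omega)=\E[f_v(\xi)\mid e,\omega],\qquad h_u=\E_{e\ni u}\,h_e .
\]
These functions take values in $[0,1]$. We claim that
\begin{equation}
\label{eq:claim}
\E_{u,\omega}\,h_u(\omega)^D\le2^{-D}+2\varepsilon .
\end{equation}

Let $\chi_b$, $b\in\Z_q$, be the characters of $\Z_q$. For $b\ne0$, extend $\chi_b$ to $\Omega$ by $\chi_b(*)=0$. Let $\iota$ be the indicator of $*$. In $L^2(\Omega)$, these $\chi_b$ have squared norm $\rho$ and are orthogonal to each other, to $1$, and to $\iota$. On $\Omega^2$ define
\[
\phi_0=1,\qquad \phi_b=\chi_b\otimes\iota+\iota\otimes\chi_b\quad(b\ne0).
\]
The conditional expectation of $\chi_b(\xi_j)$ given $e$ and $\omega$ is $\phi_b(\omega_{\pi_e^{-1}(j)})$. The coordinates of $\xi$ are conditionally independent. The Fourier expansion of $f_v$ therefore gives
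\begin{equation}
\label{eq:expansion}
h_e(\omega)=\sum_{\vect b\in\Z_q^R}\widehat f_v(\vect b)\prod_{j=1}^R\phi_{b_j}\big(\omega_{\pi_e^{-1}(j)}\big).
\end{equation}
The factors in each product depend on disjoint pairs of coordinates.

The function $\psi=T\iota$ lies in the span of $1$ and $\iota$, and $\|\psi\|_2^2=(1-\rho)^2+D\rho(1-\rho)\le5/4$. For $b\ne0$ we have $T\phi_b=\sqrt D\,(\chi_b\otimes\psi+\psi\otimes\chi_b)$. Hence the functions $T\phi_b$, $b\in\Z_q$, are pairwise orthogonal, and
\[
\|T\phi_b\|_2^2=2D\rho\,\|\psi\|_2^2\le5/8\qquad(b\ne0).
\]
By~\eqref{eq:expansion} and Parseval's identity, $\|Th_e\|_2^2\le\E f_v^2\le1/4$. Convexity gives $\|Th_u\|_2\le1/2$.

The $\phi_b$ are also pairwise orthogonal, and $\|\phi_b\|_2^2=2\rho(1-\rho)\le1/2$ for $b\ne0$. Put
\[
I_v(j)=\sum_{\vect b:\,b_j\ne0}2^{-|\vect b|}\,|\widehat f_v(\vect b)|^2,
\qquad\text{so that}\qquad
\sum_jI_v(j)=\sum_{\vect b}|\vect b|\,2^{-|\vect b|}\,|\widehat f_v(\vect b)|^2\le1 .
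\]
Only the summands of~\eqref{eq:expansion} with $b_{\pi_e(i)}\ne0$ depend on $\omega_i$. Their sum has squared norm at most $I_v(\pi_e(i))$, so $\Inf_i(h_e)\le I_v(\pi_e(i))$. By convexity,
\begin{equation}
\label{eq:influence}
\Inf_i(h_u)\le\E_{e=(u,v)}\,I_v(\pi_e(i)).
\end{equation}

Call $u$ \textit{influential} if $\Inf_i(h_u)>\tau$ for some $i$, and label it with such an $i$. Label the other vertices of $U$ arbitrarily. Label each $v\in V$ at random so that $j$ is chosen with probability at least $I_v(j)$. By~\eqref{eq:influence}, the expected fraction of satisfied edges at an influential vertex is at least $\tau$. Hence $\Pr[u\text{ is influential}]\le\delta/\tau\le\varepsilon$. Applying Lemma~\ref{lem:moment} to all other $u$ proves~\eqref{eq:claim}.

Now take fractional lists $f_1,\dots,f_D$, with corresponding functions $h_{u,1},\dots,h_{u,D}$. Given $u$ and $\omega$, the literals of the random term are independent. By the arithmetic--geometric mean inequality and~\eqref{eq:claim},
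\[
\E\prod_{\ell}f_\ell(w_\ell(t),s_\ell(t))=\E_{u,\omega}\prod_\ell h_{u,\ell}(\omega)
\le\frac1D\sum_\ell\E_{u,\omega}\,h_{u,\ell}(\omega)^D\le2^{-D}+2\varepsilon .
\]
Passing to $\mathcal T$ adds at most $\varepsilon$, and $2^{-D}+3\varepsilon\le2^{1-D}$.
\end{proof}

\subsection{From conjunctions to cliques}

Put $d=256Dq^2$, $G=4D^2d$, and $N=dG$.

\begin{lemma}
\label{lem:template}
There is a set $\mathcal B$ with $N/2\le|\mathcal B|\le N$, together with maps $r_\ell:\mathcal B\to[G]$ and $\sigma_\ell:\mathcal B\to\Z_q$ for $\ell\in[D]$, such that:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=0.8cm]
\itemsep0em
\item distinct $\alpha,\beta\in\mathcal B$ have $r_\ell(\alpha)=r_\ell(\beta)$ for at most one $\ell$;
\item every fiber of every $r_\ell$ has at most $6d$ elements;
\item if $A_1,\dots,A_D\subseteq[G]\times\Z_q$ satisfy $\prod_\ell\frac{|A_\ell|}{Gq}\le2^{-D/2}$, then at most $\frac\zeta2|\mathcal B|$ points $\beta$ have $(r_\ell(\beta),\sigma_\ell(\beta))\in A_\ell$ for all $\ell$.
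\end{enumerate}
\end{lemma}
\begin{proof}
Start with $N$ points and choose all values $r_\ell(\beta)$ and $\sigma_\ell(\beta)$ uniformly and independently. We use the bound $\Pr[X\ge s]\le(\mathrm e\,\E X/s)^s$ for a binomial variable $X$ and a positive integer $s$.

The expected number of pairs violating (a) is at most $\binom N2\binom D2G^{-2}\le d^2D^2/4=N/16$. With probability at least $7/8$, there are at most $N/2$ such pairs.

Each of the $DG$ fibers has expected size $d$. So (b) fails with probability at most $DG\,2^{-6d}\le4d^4\,2^{-6d}<1/4$.

Fix sets as in (c), let $X$ be the number of points counted there, and put $s=8Gq$. By~\eqref{eq:parameters},
\[
\frac{\mathrm e\,\E X}{s}\le32\,\mathrm e\,Dq\,2^{-D/2}\le2^{-D/4},\qquad\text{so}\qquad\Pr[X\ge s]\le2^{-2DGq}.
\]
There are at most $2^{DGq}$ choices of the sets. With probability at least $3/4$, all of them have $X<s$.

Fix an outcome in which all three good events occur, and delete one point from each pair violating (a). At least $N/2$ points remain. Property (c) holds because $s/(N/2)=16q/d=\zeta/2$.
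\end{proof}

This \textit{template} depends only on $q$ and can be built into the reduction. Two of its points $\alpha,\beta$ are \textit{adjacent at position $\ell$} if $r_\ell(\alpha)=r_\ell(\beta)$ and $\sigma_\ell(\alpha)\ne\sigma_\ell(\beta)$. By (a), the position is unique. By (b), every point has at most $\Delta:=6Dd$ neighbors.

Given $\mathcal T$, the \textit{items} are the pairs $(t,\beta)\in\mathcal T\times\mathcal B$, with copies of a term treated as distinct. Let $n$ be their number, and define
\[
\nm_\ell(t,\beta)=\big(w_\ell(t),\ \sigma_\ell(\beta)-s_\ell(t)\big)\in W\times\Z_q .
\]
The \textit{item graph} joins $(t,\alpha)$ and $(t',\beta)$ if $\alpha$ and $\beta$ are adjacent at some position $\ell$ and $\nm_\ell(t,\alpha)=\nm_\ell(t',\beta)$.

\begin{lemma}
\label{lem:graph}
In the Yes case of Lemma~\ref{lem:terms}, the item graph has an independent set of size at least $\zeta n$. In the No case, every set of at least $\zeta n$ items contains a clique of size greater than $q/4$.
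\end{lemma}
\begin{proof}
Suppose $(t,\alpha)$ and $(t',\beta)$ are joined through position $\ell$. Their names agree and $\sigma_\ell(\alpha)\ne\sigma_\ell(\beta)$. Hence $w_\ell(t)=w_\ell(t')$ and $s_\ell(t)\ne s_\ell(t')$, so no assignment satisfies both terms. In the Yes case, the items with satisfied terms thus form the required independent set.

In the No case, let $S$ contain no clique of size greater than $q/4$. For $\ell\in[D]$, $r\in[G]$, $w\in W$, and $o\in\Z_q$, define
\[
L_\ell(r,w,o)=\{s_\ell(t):\ (t,\beta)\in S,\ r_\ell(\beta)=r,\ \nm_\ell(t,\beta)=(w,o)\}.
\]
Items that contribute different values to this set have different values of $\sigma_\ell(\beta)=o+s_\ell(t)$. They are therefore joined, which shows that $|L_\ell(r,w,o)|\le q/4$. Consequently
\[
f_\ell(w,s)=\frac1{Gq}\,\big|\{(r,o)\in[G]\times\Z_q:\ s\in L_\ell(r,w,o)\}\big|
\]
is a fractional list. For each term $t$, put
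\[
A_\ell(t)=\big\{(r,\sigma)\in[G]\times\Z_q:\ s_\ell(t)\in L_\ell\big(r,w_\ell(t),\sigma-s_\ell(t)\big)\big\}.
\]
Then $|A_\ell(t)|/(Gq)=f_\ell(w_\ell(t),s_\ell(t))$. Moreover, $(t,\beta)\in S$ implies $(r_\ell(\beta),\sigma_\ell(\beta))\in A_\ell(t)$ for all $\ell$.

By Markov's inequality, at most a $2^{1-D/2}$ fraction of the terms have $\prod_\ell f_\ell(w_\ell(t),s_\ell(t))>2^{-D/2}$. By Lemma~\ref{lem:template}(c), each other term occurs in at most $\frac\zeta2|\mathcal B|$ items of $S$. Using~\eqref{eq:parameters}, we conclude that $|S|/n\le2^{1-D/2}+\zeta/2<\zeta$.
\end{proof}

\subsection{From cliques to knapsack constraints}

\begin{lemma}
\label{lem:knapsack}
One can compute in polynomial time a system of $O(q^2\log^4q)$ knapsack constraints, with positive integer coefficients, whose packings are exactly the cliques of the item graph. The implied constant is absolute.
\end{lemma}
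\begin{proof}
Write $\Gamma[\alpha]$ for the set consisting of a template point $\alpha$ and its neighbors. In a uniformly random linear order of $\mathcal B$, the point $\alpha$ comes first in $\Gamma[\alpha]\cup\Gamma[\beta]$ with probability at least $1/(2\Delta+2)$. Let $M=\lceil(4\Delta+4)\ln N\rceil$. Since
\[
N^2\Big(1-\frac1{2\Delta+2}\Big)^M<1,
\]
there are $M$ orders such that, for every ordered pair $(\alpha,\beta)$, one of them puts $\alpha$ first in $\Gamma[\alpha]\cup\Gamma[\beta]$. Fix these orders, and number the elements of $W\times\Z_q$ so that names are integers.

\medskip\noindent\textit{The constraints.}
We create one constraint for each of the $M$ orders, each $\ell\in[D]$, and each sign $\eta\in\{-1,1\}$. Their number is
\[
2DM=O(D^2d\log N)=O(q^2\log^4q).
\]
For one such choice, let $H$ be the set of items whose template point precedes all its neighbors. The set $H$ is independent in the item graph. Give the item $(t,\beta)$ the key
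\[
\big(\text{position of $\beta$ in the order},\ \ \eta\cdot\nm_\ell(t,\beta)\big).
\]
Let $\rk(i)\in[n]$ be the number of distinct keys that are lexicographically at most the key of item $i$. For $i\notin H$, let $\mu(i)$ be the smallest rank of a neighbor of $i$ in $H$, or $n+1$ if there is none. With $Q=n+1$, the constraint has capacity $Q^{2n+3}$ and weights
\[
a_i=\begin{cases}Q^{2n+3}-Q^{2\,\rk(i)+1}&\text{if }i\in H,\\ Q^{2\mu(i)}&\text{if }i\notin H.\end{cases}
\]
These numbers have $O(n\log n)$ bits.

\medskip\noindent\textit{Every clique satisfies every constraint.}
A set disjoint from $H$ weighs at most $nQ^{2n+2}<Q^{2n+3}$. A clique that meets $H$ contains exactly one item $i\in H$. Its other items $i'$ are neighbors of $i$, so $\mu(i')\le\rk(i)$. Together they weigh less than $Q^{2\,\rk(i)+1}$, which is the capacity left by $i$.

\medskip\noindent\textit{Every nonadjacent pair violates some constraint.}
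The weights show that two distinct items $i,i'$ violate a constraint in each of these situations:
\begin{enumerate}[label=(\roman*),leftmargin=0.8cm]
\itemsep0em
\item $i,i'\in H$;
\item $i\in H$, $i'\notin H$, and $\rk(i)<\mu(i')$.
\end{enumerate}
Let $i=(t,\alpha)$ and $i'=(t',\beta)$ be distinct and nonadjacent. Choose an order that puts $\alpha$ first in $\Gamma[\alpha]\cup\Gamma[\beta]$. Then $i\in H$. If $i'\in H$, we are in situation (i). Otherwise it suffices to choose $\ell$ and $\eta$ so that every neighbor of $i'$ has a larger key than $i$.

A neighbor of $i'$ has its template point in $\Gamma[\beta]$. If that point is not $\alpha$, it comes after $\alpha$, and the key is larger for every choice of $\ell$ and $\eta$. A neighbor with template point $\alpha$ can exist only if $\alpha$ and $\beta$ are adjacent. In that case let $\ell$ be the unique position at which they are adjacent. All such neighbors have name $\nm_\ell(i')$ at this position. Since $i$ and $i'$ are not joined, $\nm_\ell(i)\ne\nm_\ell(i')$. Choosing $\eta$ with $\eta\cdot\nm_\ell(i)<\eta\cdot\nm_\ell(i')$ gives situation (ii).

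All weights are positive, so no set that contains a nonadjacent pair is a packing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hardness}]
For all large enough $m$, there is a multiple $q$ of $4$ such that Lemma~\ref{lem:knapsack} uses at most $m$ constraints and $q/4\ge c_0\sqrt m/\log^2m$, where $c_0>0$ is an absolute constant. Given $\mathcal T$ from Lemma~\ref{lem:terms}, construct these constraints and repeat one of them until there are exactly $m$. Set $\vect p=\vect c=\vect 1$ and $k=n-\lceil\zeta n\rceil$. The reduction is deterministic and takes polynomial time for fixed $m$.

A surviving set $S$ is budget-feasible exactly when $|S|\ge\zeta n$, and $\Phi(S)$ is the size of its largest clique. By Lemma~\ref{lem:graph}, we have $\opt=1$ in the Yes case and $\opt>q/4$ in the No case.

An algorithm with the stated ratio returns a decision with $\Phi(\vect x)\le q/4$ exactly in the Yes case. This inequality can be tested in polynomial time by enumerating all sets of $q/4+1$ surviving items. Such an algorithm would therefore imply $\mathrm P=\mathrm{NP}$.
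\end{proof}

\section{Proofs for Learned Surrogates}
\label{app:surrogates}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
Order the items by nonincreasing profit and put $h=\lceil m/\varepsilon\rceil$. Consider a packing $P$ with $|P|\le h$. If $|P|=h$, let $J(P)$ consist of the items that come after all items of $P$. Otherwise let $J(P)=\emptyset$. Define
\[
g_P(\vect x)=p(P)+\LP\Big(\{i\in J(P):x_i=0\},\ \vect 1-\sum_{i\in P}\vect a_i\Big)-p([n])\sum_{i\in P}x_i ,
\]
and let $\NN=\max_Pg_P$. By~\eqref{eq:dual}, each $g_P$ agrees on $\{0,1\}^n$ with a minimum of $|\Lambda|$ affine functions. There are at most $(n+1)^h$ packings $P$. A maximum or minimum of two numbers needs a constant number of ReLUs, so the network can be built in the stated time.

Take an optimal response to $\vect x$. Let $P$ be its first $h$ items, or all its items if there are fewer. Then $g_P(\vect x)\ge\Phi(\vect x)$.

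For the upper bound, consider any $P$. If it contains a deleted item, then $g_P(\vect x)\le0$. Suppose it does not. If $|P|<h$, then $g_P(\vect x)=p(P)\le\Phi(\vect x)$. If $|P|=h$, an optimal vertex of the linear program has at most $m$ fractional coordinates. Each belongs to an item of profit at most $p(P)/h\le\Phi(\vect x)/h$. Dropping these items and adding $P$ gives a packing of surviving items. Hence $g_P(\vect x)\le(1+m/h)\Phi(\vect x)\le(1+\varepsilon)\Phi(\vect x)$.

Finally, if $\hat{\vect x}$ solves~\eqref{eq:surrogate} and $\vect x^\star$ solves~\eqref{eq:kip}, then
\[
\Phi(\hat{\vect x})\le\NN(\hat{\vect x})\le\NN(\vect x^\star)\le(1+\varepsilon)\,\opt .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separable}]
With unit costs, an optimal solution of~\eqref{eq:surrogate} is found by sorting the differences $\varphi_i(1)-\varphi_i(0)$ and deleting up to $k$ items with the most negative ones. Compose the reduction of Theorem~\ref{thm:hardness}, the given circuits, this sorting step, and the test $\Phi(\vect x)\le q/4$. The result is a family of polynomial-size circuits for an NP-hard gap problem.
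\end{proof}

\end{document}
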